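# A Limit on Merging Patches in Patch-Based Image Segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The latent source model for patch-based segmentation specifies the noise in each patch and leaves the joint behavior of patches open. We ask how much accuracy can then be guaranteed by merging patches. We show that the whole image has the same minimax error exponent as one well-chosen patch per pair of sources, uniformly in image size and patch size. We also determine the size of the correction. For two equally likely sources whose best patch has signal-to-noise ratio $A$, merging gains nothing on a one-dimensional lattice. In two or more dimensions, the largest factor by which it can reduce the error is $\exp(A^{1/3+o(1)})$. The limit comes from a non-Gaussian noise field that is exactly white Gaussian on every patch. The gain comes from a loop of overlapping patches that are unlikely to all be ambiguous at once.

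## 1 Introduction

Patch-based segmentation methods label an image by comparing small windows of it with examples [3, 11]. Pointwise methods decide each pixel from the patch around it, while multipoint methods merge the conclusions of many overlapping patches. Chen, Shah, and Golland [2] describe both with a latent source model, in which each patch is a mean patch plus white noise. They give an error bound for pointwise methods and derive a merging algorithm from the expected patch log-likelihood (EPLL) [14]. Their model deliberately says nothing about how different patches behave jointly.

This raises a question: *if only the noise within each patch is specified, how much better than a single patch can any algorithm do?* Were the noise white across the image, evidence would add up over all pixels. The model does not promise this. Nor does it allow arbitrary dependence between patches, since overlapping patches share their pixels.

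The closest earlier result is due to de Oliveira, Ishii, and Lin [4, Theorem 1]. With two states, two actions, and information sources that can be coupled arbitrarily, they prove that using only the best source is minimax optimal. That setting corresponds to disjoint patches. It gives no lower bound for overlapping patches, because the least favorable coupling need not agree on shared pixels. Minimax classifiers under marginal constraints are studied in [6, 7], and robust detection is surveyed in [8]. We know of no earlier determination of the error exponent for overlapping windows.

Section 2 shows that the best-source principle survives overlap at the level of the exponent, and that it survives exactly in one dimension. Section 3 shows that it fails in higher dimensions, by a factor whose logarithm matches our bound up to logarithmic terms. We also show that averaging patch log-likelihoods can lose almost all the information in the best patch. Complete proofs are in the supplementary material.

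## 2 Best-Patch Segmentation and a Theoretical Guarantee

Pixels form a finite set $\mathcal I\subset\mathbb Z^D$. For $i\in\mathbb Z^D$ let $B_i=i+\{0,\dots,m-1\}^D$, a box of $d=m^D$ sites. For an image $X$, we write $X(j)$ for its value at pixel $j$ and $X[i]$ for its restriction to $B_i\cap\mathcal I$. Patches are thus indexed by their lowest corner and clipped at the border. The standard normal distribution function is $\Phi$. We often use $\Phi(-u)\le\frac12e^{-u^2/2}$ for $u\ge0$.

**Model.** There are $k$ latent sources. Source $g$ has probability $\pi_g>0$, a label image $\Lambda_g\in\{+1,-1\}^{\mathcal I}$, and a mean intensity image $\mu_g$. The mean images are distinct. When source $g$ is drawn,

$$L=\Lambda_g,\qquad Y=\mu_g+W .$$

The noise $W$ is independent of $g$ and is *locally white*:

$$W[i]\sim\mathcal N(0,\sigma^2\mathbf I)\quad\text{for every } i .$$

Nothing else is assumed about its law. Each patch and its central label then follow exactly the Gaussian mixture model of [2, Section 2]. We tie the mixture components to global sources, in the spirit of [2, Section 3], and omit the random perturbation of the labels. Any patch can therefore carry evidence about any label.

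The *error rate* of an algorithm is the expected fraction of mislabeled pixels. Let $R^*$ be the infimum over algorithms of the worst error rate over locally white noise. Algorithms may use the whole image and all model parameters.

**Inference.** For each pair of sources $\{g,h\}$, fix a patch $i$ that maximizes $\|\mu_g[i]-\mu_h[i]\|$. Say that $g$ *beats* $h$ if $Y[i]$ is strictly closer to $\mu_g[i]$ than to $\mu_h[i]$. *Best-patch segmentation* gives pixel $j$ the label $+1$ if some source with label $+1$ at $j$ beats every source with label $-1$ at $j$. Otherwise it gives the label $-1$. This is a standard tournament [5] in which each comparison reads one patch.

**Theoretical guarantee.** Let $\Delta_{gh}$ be the fraction of pixels at which $\Lambda_g$ and $\Lambda_h$ differ.

*Separation gap.* We measure the gap between two sources on the patch where they differ most:

$$\mathcal G_{gh}=\max_i\|\mu_g[i]-\mu_h[i]\|^2,\qquad A_{gh}=\frac{\mathcal G_{gh}}{4\sigma^2}.$$

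Unlike the gap in [2], this compares mean images rather than noisy training images.

**Theorem 1.** *There is a constant $C_D$, depending only on $D$, such that the following hold.*

*(a) Under every locally white noise, best-patch segmentation has error rate at most*

$$\sum_{g}\sum_{h\ne g}\pi_g\,\Delta_{gh}\,\Phi\big(-\sqrt{A_{gh}}\big).$$

*(b) For every pair $g\neq h$ with $A=A_{gh}\ge2$, there is a locally white noise under which every algorithm has error rate at least*

$$\min(\pi_g,\pi_h)\,\Delta_{gh}\,\exp\Big(-\frac A2-C_D\,A^{1/3}\log^D\!A\Big).$$

*(c) For every pair $g\ne h$, there is a locally white noise under which every algorithm has error rate at least*

$$2\min(\pi_g,\pi_h)\,\Delta_{gh}\,\Phi\big(-\sqrt{2^{D-1}A_{gh}}\big).$$

Parts (a) and (b) have the same exponent. For fixed sources whose label images are not all equal, they give

$$\lim_{\sigma\to0}\,-8\sigma^2\log R^*=\min_{g,h:\,\Lambda_g\ne\Lambda_h}\ \max_i\|\mu_g[i]-\mu_h[i]\|^2 .$$

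Under globally white noise, the maximum would be replaced by the whole-image distance $\|\mu_g-\mu_h\|^2$, which can be larger by a factor of order $|\mathcal I|/d$. The correction term in (b) depends on neither $|\mathcal I|$ nor $d$.

The lower bounds hold even for an algorithm that knows the joint law of the noise, so no amount of training data circumvents them. Part (a) extends to the diagonal sub-Gaussian noise of [2], with $e^{-A_{gh}/2}$ in place of $\Phi(-\sqrt{A_{gh}})$. The exponent is therefore minimax over that whole class.

We have not optimized $C_D$, and at moderate gaps (c) is the stronger bound. It says that a planar image never offers more than twice the signal-to-noise ratio of its best patch. For $D=1$ and two equally likely sources, (a) and (c) coincide and $R^*=\Delta_{12}\Phi(-\sqrt{A_{12}})$.

## 3 Multipatch Segmentation

We now show that the cube root in Theorem 1(b) is necessary.

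**Model.** Let $D=2$ and $\mathcal I=\{0,\dots,3m-1\}^2$, viewed as a $3\times3$ array of $m\times m$ blocks. Fix $A>0$ and an even $n$ with $2\le n\le m$. Pair the indices $0,\dots,n-1$ as $\{0,1\},\{2,3\},\dots$, and let $\ell'$ be the partner of $\ell$. For each $\ell$, mark one pixel in each of the eight outer blocks:

$$
\begin{aligned}
p_0(\ell)&=(\ell,\ \ell'), & p_1(\ell)&=(m+\ell,\ 0),\\
p_2(\ell)&=(2m+\ell,\ \ell), & p_3(\ell)&=(3m-1,\ m+\ell),\\
p_4(\ell)&=(2m+\ell,\ 2m+\ell),\quad & p_5(\ell)&=(m+\ell,\ 3m-1),\\
p_6(\ell)&=(\ell,\ 2m+\ell), & p_7(\ell)&=(0,\ m+\ell).
\end{aligned}
$$

Set $p_8(\ell)=p_0(\ell')=(\ell',\ell)$. The *ring model* has two equally likely sources with different label images. The mean $\mu_1$ equals $\sigma\sqrt{A/n}$ on marked pixels and $0$ elsewhere, and $\mu_2=-\mu_1$. For $D>2$, place this picture in a coordinate plane.

**Inference.** Slide a patch once around the ring, so that its corner follows the boundary of $\{0,\dots,2m\}^2$. On passing from block $r$ to block $r+1$, the patch exchanges $p_r(\ell)$ for $p_{r+1}(\ell)$, one index $\ell$ at a time. This is because the two pixels are exactly $m$ apart in the direction of motion, and different indices have different coordinates in that direction.

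The patch thus sees $8n$ sets of $n$ marked pixels. Let $S_0,\dots,S_{8n-1}$ be the sums of $\mu_1(j)Y(j)/\sigma^2$ over these sets, with $S_0$ belonging to the block at the origin. *Most-confident-patch segmentation* outputs $\Lambda_1$ if the sum of largest absolute value is positive, and $\Lambda_2$ otherwise.

The rule works because one trip around the ring carries each marked pixel to its partner. If every patch were ambiguous, partners would have nearly equal intensities. But partners lie in a common patch, where their noise is independent. Twisted cycles of this kind are a classical obstruction in the marginal problem [13].

**Theoretical guarantee.**

**Theorem 2.** *In the ring model, $A_{12}=A$. For every locally white noise and every $t>0$, most-confident-patch segmentation selects the wrong source with probability at most*

$$8n\,\Phi\Big(-\sqrt A-\frac t{\sqrt A}\Big)+\Phi\Big(-\sqrt A+\frac t{\sqrt A}\Big)\Big(10\,t\sqrt{n/A}\Big)^{n/2}.\tag{1}$$

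*If $n\le A^{1/3}/4$, this probability is at most $(8n+1)\exp(-A/2-n/4)$.*

Define the *merging gain* $\mathcal M_D(A)$ as the supremum of $\Delta_{12}\Phi(-\sqrt A)/R^*$ over all lattices in $\mathbb Z^D$, all patch sizes, and all pairs of equally likely sources with $A_{12}=A$ and $\Delta_{12}>0$. It is the largest factor by which the whole image improves on the best patch.

**Corollary 1.** *We have $\mathcal M_1(A)=1$. For $D\ge2$ and all sufficiently large $A$,*

$$\tfrac1{17}A^{1/3}\ \le\ \log\mathcal M_D(A)\ \le\ C_D\,A^{1/3}\log^D\!A .$$

The lower bound uses patches whose side grows with $A$, but the gain is unbounded already for $2\times2$ patches. Take $n=2$ and fix $t$. As $A\to\infty$, the ratio of (1) to $\Phi(-\sqrt A)$ tends to $16e^{-t}$. Since $t$ is arbitrary, $R^*=o(\Phi(-\sqrt A))$.

It follows that jointly Gaussian noise cannot prove Theorem 1(b). In this fixed ring, scaling shows that the supremum of the Bayes error rate over jointly Gaussian, locally white noise is $\Delta_{12}\Phi(-\sqrt{\kappa A})$, with $\kappa$ independent of $A$. The preceding paragraph forces $\kappa>1$.

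**Comparison with averaging.** The EPLL data term adds up patch log-likelihoods. Consider choosing between two sources $\mu_1=-\mu_2$ in this way. Every pixel lies in $d$ patches, so the decision is the sign of $\langle\mu_1,Y\rangle$.

Let $\mu_1$ equal $\sigma b$ everywhere, with $b>0$, except for one pixel of value $\sigma\sqrt{A_0}$. Let the noise repeat one white patch periodically, which makes it locally white. On growing cubes, $\langle\mu_1,Y\rangle/(\sigma^2|\mathcal I|)$ converges in law to $\mathcal N(\pm b^2,b^2/d)$. The error probability tends to $\Phi(-b\sqrt d)$, which is close to $1/2$ for small $b$. The best patch errs with probability at most $\Phi(-\sqrt{A_0})$, and $A_0$ is arbitrary.

## 4 Conclusions

When noise is specified only patch by patch, the guaranteed error exponent is set by the best patch for each comparison. Combining patches adds a lower-order gain, which for two equally likely sources appears only in two or more dimensions. These are worst-case statements. Merging may help greatly on real scans, but a proof that it improves the exponent needs an assumption on the joint law of the noise.

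Two gaps remain. The bounds in Corollary 1 differ by a factor of order $\log^D A$. Also, Theorem 1 compares sources in pairs, so its bounds need not match when $\log k$ is comparable to the normalized gaps $A_{gh}$.

## Supplementary Material

For a fixed pair $g\ne h$, write $A=A_{gh}$ and

$$a=\frac{\mu_g-\mu_h}{2\sigma},\qquad x=\frac{Y-(\mu_g+\mu_h)/2}{\sigma},\qquad w=\frac W\sigma .$$

Then $x=a+w$ under source $g$ and $x=-a+w$ under source $h$. For $U\subset\mathbb Z^D$, define its *energy* and *score* by

$$E(U)=\sum_{j\in U\cap\mathcal I}a(j)^2,\qquad Z(U)=\sum_{j\in U\cap\mathcal I}a(j)x(j).$$

Every patch has energy at most $A$. Sites outside $\mathcal I$ carry no variables.

### A. Proof of Theorem 1(a) and (c)

**Part (a).** If the true source $g$ beats every $h$ with $\Lambda_h(j)\ne\Lambda_g(j)$, then pixel $j$ is labeled correctly, whichever label it has. Source $g$ fails to beat $h$ exactly when $\langle a[i],w[i]\rangle\le-A$ on the chosen patch, where $\|a[i]\|^2=A$. This has probability $\Phi(-\sqrt A)$. For independent sub-Gaussian entries, the Chernoff bound gives at most $e^{-A/2}$. A union bound over $h$, averaged over $g$ and $j$, completes the proof. $\square$

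**Part (c).** We reuse noise cyclically, as in the wrap-around coloring of interval graphs. Partition $\mathbb Z^D$ into tubes

$$\mathbb Z\times\big(mz+\{0,\dots,m-1\}^{D-1}\big),\qquad z\in\mathbb Z^{D-1},$$

and color each tube by $z\bmod2$. A patch meets at most one tube of each color. Take one circle of circumference $A$ for each of the $2^{D-1}$ colors, and let $\xi$ be Gaussian white noise on their disjoint union.

In each tube, list the pixels with $a(j)\neq0$ by nondecreasing first coordinate. Assign them consecutive half-open arcs $\alpha_j$ of length $a(j)^2$, winding around the circle of the tube's color. Put $w(j)=\xi(\alpha_j)/a(j)$. Pixels with $a(j)=0$ receive independent standard normal noise.

Any $m$ consecutive cross-sections of a tube form a patch. Their arcs are consecutive and have total length at most $A$, so they are disjoint. Hence the arcs of the pixels in any patch are disjoint, and $w$ is locally white.

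For $a(j)\ne0$ we have $x(j)=(\xi(\alpha_j)\pm|\alpha_j|)/a(j)$. Apart from independent randomness, $x$ is therefore a function of white noise with drift $\pm1$ on a set of length $T=2^{D-1}A$. The total mass of that process is a sufficient statistic, with law $\mathcal N(\pm T,T)$. So the two error probabilities of any test between $g$ and $h$ sum to at least $2\Phi(-\sqrt T)$. The label assigned to any pixel where $\Lambda_g$ and $\Lambda_h$ differ is such a test. $\square$

### B. Proof of Theorem 1(b)

Let $\gamma_0=\mathcal N(0,\mathbf I)$ and $\gamma_\pm=\mathcal N(\pm a,\mathbf I)$ on $\mathbb R^{\mathcal I}$. We construct a law $\nu$ under which every patch is ambiguous. We then embed a multiple of $\nu$ in a law with the patch marginals of $\gamma_+$, and in another with those of $\gamma_-$.

**Step 1: Cells.** This step removes all dependence on $m$. Tile $\mathbb Z^D$ by the *blocks* $B_{mz}$, $z\in\mathbb Z^D$. Each block has energy at most $A$.

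Along each axis, split each block greedily into *slabs*. Take the longest initial run of remaining layers with energy at most $1$, or take a single layer if the next layer has energy above $1$. Every slab is then one layer thick or has energy at most $1$. Two consecutive slabs have total energy above $1$, so there are at most $2A+1$ slabs per axis. Let $N=2^{J-1}$ be the least power of two with $N\ge2A+1$, and append empty slabs to make exactly $N$.

A *cell* is a nonempty intersection of $D$ slabs of one block, one slab per axis. The cells are boxes and partition $\mathbb Z^D$. Let $\mathcal C(i)$ be the set of cells meeting $B_i$, and let $B_i^+$ be their union.

The box $B_i$ meets at most $2^D$ blocks. Its intersection with such a block $Q$ is a product of initial or final segments of the sides of $Q$. So $B_i^+\cap Q$ is a product of initial or final runs of slabs. Each of the $D$ segments cuts at most one slab. A cut slab has at least two layers, and hence energy at most $1$. Every site of $B_i^+\setminus B_i$ lies in a cut slab, so

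$$E(B_i^+)\le A+D2^D.\tag{2}$$

**Step 2: The ambiguous law.**

**Lemma 1.** *There is a probability law $\nu\ll\gamma_0$ such that, for every $i$ and both signs, the marginal of $\nu$ on $B_i^+$ has density at most*

$$K=\exp\Big(\frac{A+D2^D}{2}+3(2J)^DA^{1/3}\Big)$$

*with respect to the marginal of $\gamma_\pm$.*

*Proof.* We use a standard dyadic small-ball argument [10]. Number the slabs along each axis by $0,\dots,N-1$. A *dyadic box* of a block is a product of $D$ dyadic intervals of slab indices. Each cell lies in $J^D$ dyadic boxes, so the energies of the dyadic boxes of a block sum to at most $J^DA$. An initial or final run of slabs is a disjoint union of at most $J$ dyadic intervals. Hence $B_i^+$ is a disjoint union of at most $(2J)^D$ dyadic boxes.

Put $\tau=A^{1/3}$. Let $\Omega_Q$ be the event that $|Z(R)|\le\tau$ for all dyadic boxes $R$ of block $Q$. Under $\gamma_0$ we have $Z(R)\sim\mathcal N(0,E(R))$. If $E(R)>0$ and $u=\tau^2/(2E(R))$, then

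$$\gamma_0\big(|Z(R)|\le\tau\big)\ge1-e^{-u}\ge\frac{u}{1+u}\ge e^{-1/u}=e^{-2E(R)/\tau^2}.$$

Šidák's inequality [12] states that any centered Gaussian vector $(Z_r)$ satisfies $\mathbb P(|Z_r|\le\tau\text{ for all }r)\ge\prod_r\mathbb P(|Z_r|\le\tau)$. Therefore

$$\gamma_0(\Omega_Q)\ge\exp(-2J^DA/\tau^2)=\exp(-2J^D\tau).$$

Let $\nu$ be $\gamma_0$ conditioned on all the events $\Omega_Q$, of which only finitely many are nontrivial. Blocks remain independent under $\nu$, and $B_i^+$ meets at most $2^D$ of them. So the marginal of $\nu$ on $B_i^+$ has density at most $\exp(2(2J)^D\tau)$ with respect to that of $\gamma_0$. This density vanishes unless $|Z(B_i^+)|\le(2J)^D\tau$.

On $B_i^+$, the density of $\gamma_0$ with respect to $\gamma_\pm$ is $\exp\big(E(B_i^+)/2\mp Z(B_i^+)\big)$. Multiplying the two densities and using (2) proves the lemma. $\square$

**Step 3: Restoring the patch marginals.** Repairing marginals by mixing in compensating distributions is an idea from the study of $k$-wise independence [1]. Here the cost of the repair must be independent of both image size and patch size.

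**Lemma 2.** *Let $M=(3\cdot2^DN)^D$ and $\varepsilon=1/(1+2^DMK)$. For each sign, there is a probability law $P_\pm\ge\varepsilon\nu$ with the same marginal as $\gamma_\pm$ on every patch.*

*Proof.* Fix a sign, write $\gamma=\gamma_\pm$, and take all expectations under $\gamma$. Let $f=d\nu/d\gamma$. For a finite set $U$ of cells, let $x_U$ denote the variables in those cells, and put $f_U=\mathbb E[f\mid x_U]$. Lemma 1 and the tower property give

$$0\le f_U\le K\qquad\text{whenever } U\subseteq\mathcal C(i)\text{ for some } i.\tag{3}$$

Cells are independent under $\gamma$, so $\mathbb E[f_U\mid x_V]=f_{U\cap V}$. The Hoeffding components [9]

$$\varphi_S=\sum_{U\subseteq S}(-1)^{|S\setminus U|}f_U$$

therefore satisfy $\varphi_\emptyset=1$ and $f_U=\sum_{S\subseteq U}\varphi_S$. Moreover, $\mathbb E[\varphi_S\mid x_V]$ equals $\varphi_S$ if $S\subseteq V$, and $0$ otherwise.

For a nonempty set $S$ of cells, let $R(S)=\{i:S\subseteq\mathcal C(i)\}$. A cell $\prod_t[l_t,u_t]$ meets $B_i$ exactly when $i\in\prod_t[l_t-m+1,u_t]$. So $R(S)$ is an intersection of finite boxes, and is either a box or empty. Define $\psi_i$ as the sum of $\varphi_S$ over the nonempty $S$ for which $i$ is the lowest corner of $R(S)$.

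The function $\psi_i$ has mean zero and depends only on $x_{\mathcal C(i)}$. It vanishes when $B_i^+$ misses $\mathcal I$, so only finitely many $\psi_i$ are nonzero. Each nonempty $S\subseteq\mathcal C(i')$ contributes to exactly one $\psi_i$, which gives

$$\sum_i\mathbb E\big[\psi_i\mid x_{\mathcal C(i')}\big]=f_{\mathcal C(i')}-1\qquad\text{for every } i'.\tag{4}$$

*The functions $\psi_i$ are bounded.* For any box $R$, factoring over the axes gives

$$\mathbf 1\{i\text{ is the lowest corner of }R\}=\sum_{e\in\{0,1\}^D}(-1)^{|e|}\,\mathbf 1\{i\in R,\ i-e\in R\}.$$

The right side is zero when $R$ is empty. It is also zero when $R=\mathbb Z^D$, which corresponds to $S=\emptyset$. Multiplying by $\varphi_S$ with $R=R(S)$ and summing over $S$, we obtain

$$\psi_i=\sum_{e\in\{0,1\}^D}(-1)^{|e|}f_{\mathcal C(i)\cap\mathcal C(i-e)} .$$

By (3), $|\psi_i|\le2^DK$.

*Few of them are nonzero in each block.* Let $i$ lie in the block with index $z$. Then $\mathcal C(i)$ lies in the blocks with indices in $z+\{0,1\}^D$. If $i$ is the lowest corner of some $R(S)$, each coordinate $i_t$ equals $l_t-m+1$ for a cell in those blocks. This leaves at most $2^DN$ values per coordinate. So at most $(2^DN)^D$ indices in each block have $\psi_i\ne0$.

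Color each such index by $z\bmod3$ together with its rank within its block. This uses a palette of $M$ colors. Two distinct indices of the same color have block indices differing by at least $3$ along some axis. Their sets $\mathcal C(i)$ are thus separated by a whole block along that axis. These sets are disjoint, and no $\mathcal C(i')$ meets both.

*The corrected density.* Put $\eta=1/(2^DK)$, so that $(1-\varepsilon)\eta/M=\varepsilon$. Define

$$p=\varepsilon f+\frac{1-\varepsilon}{M}\sum_{c=1}^{M}\ \prod_{i\text{ of color }c}(1-\eta\psi_i),$$

where an empty product equals $1$. Every factor is nonnegative, so $p\ge\varepsilon f$.

Condition on $x_{\mathcal C(i')}$. The factors of one color depend on disjoint sets of cells, so they are conditionally independent. All but at most one have conditional mean $1$. The conditional mean of their product is therefore

$$1-\eta\sum_{i\text{ of color }c}\mathbb E\big[\psi_i\mid x_{\mathcal C(i')}\big].$$

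Summing over colors and using (4),

$$\mathbb E\big[p\mid x_{\mathcal C(i')}\big]=\varepsilon f_{\mathcal C(i')}+(1-\varepsilon)-\varepsilon\big(f_{\mathcal C(i')}-1\big)=1 .$$

So $P_\pm=p\gamma$ is a probability law that agrees with $\gamma$ on every $B_{i'}^+\supseteq B_{i'}$. $\square$

**Step 4: The noise.** Toss a fair coin independently of the source. On heads, let $w$ be a sample of $P_+$ minus $a$. On tails, let $w$ be a sample of $P_-$ plus $a$. By Lemma 2, $W=\sigma w$ is locally white.

Under source $g$, the law of $x$ is at least $P_+/2\ge\varepsilon\nu/2$. Under source $h$, it is at least $P_-/2\ge\varepsilon\nu/2$. At a pixel where the two label images differ, any output is wrong for one of the two sources. Every algorithm therefore mislabels that pixel with probability at least $\min(\pi_g,\pi_h)\,\varepsilon/2$.

Finally, $N\le4A+2$ and $J=1+\log_2N$. For $A\ge2$ it follows that

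$$\log(2/\varepsilon)\le\log\big(2^{D+2}MK\big)\le A/2+C_DA^{1/3}\log^D\!A .\qquad\square$$

### C. Proof of Theorem 2 and Corollary 1

**The gap.** A patch meets at most a $2\times2$ array of blocks. Its marked pixels therefore lie in one corner block and the two outer blocks next to it. The marked pixels of these three blocks split into $n$ triples. For $r=2,4,6$ the triples are $\{p_{r-1}(\ell),p_r(\ell),p_{r+1}(\ell)\}$, and at the origin they are $\{p_7(\ell'),p_0(\ell),p_1(\ell)\}$.

From the listed coordinates, any two pixels of a triple differ by at least $m$ in some coordinate. A patch thus contains at most one pixel of each triple, and at most $n$ marked pixels in all. Each outer block contains exactly $n$, so $A_{12}=A$.

**The error probability.** By symmetry, assume that source 1 is drawn. Each $S_u$ is the score of one patch and has law $\mathcal N(A,A)$. An error implies that either some $S_u<-t$, or all $|S_u|\le t$. By a union bound, the first event has probability at most the first term of (1).

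Suppose that all $|S_u|\le t$. For each $\ell$, write

$$V_\ell=Z(p_0(\ell'))-Z(p_0(\ell))=\sum_{r=0}^{7}\big(Z(p_{r+1}(\ell))-Z(p_r(\ell))\big).$$

Each summand is the difference of two cyclically consecutive sums $S_u$. Hence $|V_\ell|\le16t$.

The variables $S_0,V_0,V_2,\dots,V_{n-2}$ are mutually orthogonal linear functions of the single patch at the origin. They are therefore independent, whatever the joint law of the noise. Each $V_\ell$ has law $\mathcal N(0,2A/n)$, so

$$\mathbb P(|V_\ell|\le16t)\le\frac{32t}{\sqrt{4\pi A/n}}\le10\,t\sqrt{n/A}.$$

Multiplying these $n/2$ bounds by $\mathbb P(S_0\le t)=\Phi(-\sqrt A+t/\sqrt A)$ gives the second term of (1).

Now let $n\le A^{1/3}/4$ and take $t=n/4$. Then $t\le A$ and $10t\sqrt{n/A}\le5/16<e^{-1}$. So (1) is at most

$$8n\,e^{-A/2-t}+e^{-A/2+t}e^{-n/2}=(8n+1)\,e^{-A/2-n/4}.\qquad\square$$

**Proof of Corollary 1.** For $D=1$, use Theorem 1(a) and (c). For $D\ge2$, the upper bound follows from Theorem 1(b) and $\Phi(-\sqrt A)\le\frac12e^{-A/2}$.

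For the lower bound, apply Theorem 2 with $m=n$ equal to the largest even integer not exceeding $A^{1/3}/4$. Since $\Phi(-\sqrt A)\sim e^{-A/2}/\sqrt{2\pi A}$, we obtain

$$\log\mathcal M_D(A)\ge A^{1/3}/16-O(\log A),$$

which exceeds $A^{1/3}/17$ for large $A$. $\square$
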